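# On the Limits of Distilling Visual Autoregressive Models: A Fine-Grained Analysis of Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

A Visual Autoregressive (VAR) model spends $n^{4+o(1)}$ time to generate an $n\times n$ code map. Known lower bounds concern the evaluation of attention on adversarial inputs. They do not cover generation, where the weights are fixed, there is no input, and any procedure with the right output distribution will do. We prove a conditional quartic lower bound for this task. It holds against generators of every architecture, with unlimited training and unlimited rejection sampling.

Let $d$ be the head dimension and let $R$ bound the entries of the queries, keys and values.

- We construct one explicit VAR model with $n^{o(1)}$ parameters. If a generator of size $n^{4-\varepsilon}$ comes within Wasserstein distance $0.49$ per bit of its distribution, then worst-case attention and counting Orthogonal Vectors have truly subquadratic nondeterministic circuits. White noise achieves distance $0.5$.
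- Under a low-dimensional hypothesis of the same kind, sampling has a threshold at $d=O(\log n)$ and $R=\Theta(\sqrt{\log n})$. Below it, time $n^{2+o(1)}$ suffices. At it, there is a single-head model from which every generator of size $n^{4-\varepsilon}$ has total variation distance at least $1-\exp(-n^{2-\varepsilon})$.

The main tool is an unconditional reduction. It turns a sampler that is correct with only exponentially small probability into a nondeterministic circuit that is correct on every input, and it preserves subquadratic size.

## 1 Introduction

The VAR model [TJY+24] generates an image as a pyramid of token maps. Its last step applies attention to $\Theta(n^2)$ tokens, which costs about $n^4$ operations. Ke, Li, Liang, Sha, Shi and Song [KLL+25] asked whether this cost can be avoided. They proposed $R=\Theta(\sqrt{\log n})$ as the threshold between almost quadratic and quartic time. Their lower bound applies the worst-case hardness of attention [AS23] to the last step.

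That argument leaves the cost of generation open, for three reasons.

1. A VAR model creates its own tokens. One has to show that hard attention inputs actually occur.
2. The weights are known in advance. A hard instance encoded in them can be solved once, while a faster model is trained.
3. Sampling can be easier than evaluating. A random integer can be sampled together with its factorization in polynomial time [Bac88]. Likewise, a generator might choose tokens and attention outputs together without ever computing attention.

In addition, the bound rests on the Strong Exponential Time Hypothesis, which recent manuscripts report to be false ([Ope26]; see the account in [KPS+26]). We make no assumption about satisfiability, and we study the following question:

> *Can every VAR model be distilled into a generator that is polynomially faster than $n^4$?*

Our contributions are as follows.

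- **Computational Limits.** The answer is no, unless all attention computations with polylogarithmic parameters can be certified in truly subquadratic size. This holds even for generators that are only slightly better than noise.
- **Provably Efficient Criteria.** Under a low-dimensional hypothesis, the threshold proposed in [KLL+25] is the right one for sampling from a fixed model.

### 1.1 Our Results

A *certifier* is a nondeterministic circuit that can reach a correct answer on every input and never accepts a wrong one. We measure the distance between two images by the fraction of bits in which they differ.

**Theorem 1.1 (Limits of distillation, informal version of Theorem 4.8).** *There is an explicit VAR model with $n^{o(1)}$ parameters and no input that has the following property. If generators of size $n^{4-\varepsilon}$ come within Wasserstein distance $1/2-\Omega(1)$ of its image distribution, then attention and counting Orthogonal Vectors, on $M$ arbitrary vectors with polylogarithmic parameters, have certifiers of size $O(M^{2-\varepsilon/37})$.*

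The exponent $4$ is attained by running the model, and the distance $1/2$ by white noise. So neither can be improved.

**Theorem 1.2 (The threshold for sampling, informal version of Theorems 4.9 and 5.2).** *Consider VAR models with $d=O(\log n)$. If $R=o(\sqrt{\log n})$, the model can be sampled within total variation distance $1/\mathrm{poly}(n)$ in time $n^{2+o(1)}$. Under Hypothesis 4.2(b), for all $\varepsilon,\rho>0$ there is a model with $R\le\rho\sqrt{\log n}$ from which every generator of size $n^{4-\varepsilon}$ has total variation distance at least $1-\exp(-n^{2-\varepsilon})$, for infinitely many $n$.*

**Roadmap.** Section 2 reviews earlier work and Section 3 defines the models. Section 4 proves the lower bounds from statements established in the appendix. Section 5 gives the algorithm. Sections 6 and 7 discuss the scope of the results and conclude.

## 2 Related Work

### 2.1 Visual Generation and Attention

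**Faster visual autoregressive models.** Acceleration methods include sparse attention [LWB+26] and distillation [PBS+26]. Each produces a randomized program meant to imitate a fixed model. Our lower bounds apply to all such programs.

**Hardness of attention.** Alman and Song [AS23] identified the threshold $\sqrt{\log n}$. Later lower bounds cover small dimension [GHS+25], many heads and layers [SXYY26], and coarse approximation with a preprocessed cache [HAP+26]. Alman and Yu [AY25] give tasks that are conditionally hard for all subquadratic architectures. In all of these works the algorithm receives an adversarial input.

### 2.2 Hardness of Sampling

**Solved instances.** The closest work is by Ball, Rosen, Sabin and Vasudevan [BRSV17]. They prove average-case hardness of a polynomial that extends Orthogonal Vectors. They also observe that a sampler of pairs $(w,F(w))$ that never errs and reaches every $w$ is a nondeterministic algorithm for $F$. This observation is our starting point. It does not cover approximate samplers, since one bad seed destroys soundness and one missed instance destroys completeness.

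**Complexity of distributions.** Viola [Vio12] studies sampling by restricted circuits. Trevisan and Vadhan [TV00] and Shaltiel and Silbak [SS24] use nondeterministic reductions against general samplers. Those reductions allow polynomial overhead, so they do not identify an exponent. Arnon et al. [ABL+26] compare sequential samplers with more general ones. We know of no earlier tight lower bound for approximately sampling a fixed transformer by unrestricted circuits.

**Borrowed tools.** We use Goldwasser–Sipser hashing [GS86], self-reduction along random lines [BF90], Williams's interpolation of a batch of queries [Wil16], block encodings like those of [DLV20], and the tent map for ReLU networks [Tel16]. Our descent through a tower of fields is in the spirit of [Bsh14].

## 3 Model Formulation

### 3.1 Notations

We write $[N]=\{1,\dots,N\}$, and $\log$ has base two. The *overlap* of two distributions is
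$$\mathrm{ov}(\mu,\nu):=\sum_x\min\{\mu(x),\nu(x)\}=1-\mathrm{TV}(\mu,\nu).$$
Applying the same map to both distributions cannot decrease it. For bit strings of equal length, $\mathrm{dist}(X,X')$ is the fraction of differing bits. The Wasserstein distance $\mathsf W(\mu,\nu)$ is the minimum of $\mathbb E[\mathrm{dist}(X,X')]$ over all couplings of $\mu$ and $\nu$.

Circuits are Boolean with fan-in two, and their size counts inputs and gates. Sorting has circuits of quasilinear size. So do polynomial multiplication, interpolation and multipoint evaluation over finite fields [GG13].

### 3.2 Overall Architecture

We keep the pyramid of [KLL+25], with one attention layer per step. Their formal model is deterministic. We restore the sampling, positional information and feed-forward layers of [TJY+24], and we use bitwise tokens as in [HLJ+24].

Let $n=2^{K-1}$. The $r$-th token map $X_r$ is a $2^{r-1}\times2^{r-1}$ array of tokens in $\{0,1\}^c$, indexed from zero.

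**Definition 3.1 (Up-interpolation).** Fix rational weights $W_0(s),W_1(s)$ for $|s|\le2$, with $W_0(0)\neq0$. With zero padding,
$$\phi_{\rm up}(X)[i,j]:=\sum_{s,t=-2}^{2}W_{i\bmod2}(s)\,W_{j\bmod2}(t)\,X[\lfloor i/2\rfloor+s,\lfloor j/2\rfloor+t].$$
Our results hold for every such kernel, including bicubic ones.

**Definition 3.2 (Attention head).** Given $q_i,k_j,v_j\in\mathbb R^d$, the output at position $i$ is
$$\frac{\sum_j\exp(\langle q_i,k_j\rangle/d)\,v_j}{\sum_j\exp(\langle q_i,k_j\rangle/d)}.$$
The factor $1/d$ is the normalization of [AS23].

**Definition 3.3 (VAR model).** Let $Y_1=0$ be the start token and let $Y_{r+1}=\phi_{\rm up}(X_r)$. Step $r\in[K]$ acts on all positions of $Y_1,\dots,Y_r$.

- The input at a position is its entry of $Y_1,\dots,Y_r$, together with the binary digits of its scale, row and column.
- A ReLU network maps each input to a query, key and value for each head.
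- At each position of scale $r$, a second ReLU network maps the input and the head outputs to a vector in $[0,1]^c$.
- The bits of $X_r$ are drawn independently with these probabilities.

The two networks may depend on $r$ but are shared by all positions. The *image* is $X_K$, and $\mu_n$ denotes its law. In the three-stage pipeline of [KLL+25], this corresponds to a reconstruction stage that selects $X_K$ and an identity decoder.

A model is a family indexed by the powers of two $n$. It is *regular* if it has $n^{o(1)}$ parameters, each a rational with $O(\log n)$ bits, and its networks are $\mathrm{poly}(n)$-Lipschitz in $\ell_\infty$. It is *explicit* if its parameters can be computed from $n$ in time $n^{o(1)}$.

### 3.3 Generators and Certifiers

**Definition 3.4 (Generator).** A generator is a circuit that maps a uniformly random seed to a string or to the symbol $\bot$. Its law is the distribution of its output conditioned on not being $\bot$.

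Finding the circuit is free, and so are rejected seeds. The definition therefore includes distilled networks and rejection samplers with arbitrarily small acceptance probability.

It also includes randomized word-RAM programs with $O(\log n)$-bit words, time $T\le \mathrm{poly}(n)$ and at most $T$ words of precomputed data, at size $T\,\mathrm{polylog}(n)$. As in [GS89], the seed holds the coins and a guess of every value read from memory, and a sorting network checks the guesses. Exactly one guess passes for each sequence of coins, so the law is preserved.

**Definition 3.5 (Certifier).** A nondeterministic circuit takes an input and a witness, and either rejects or returns an output. It is a certifier for a problem if every input has an accepted witness and every accepted witness gives a correct output.

## 4 Computational Limits

Section 4.1 states the hypotheses. Section 4.2 presents the reduction from certifying to sampling. Section 4.3 applies it to VAR models.

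### 4.1 Nondeterministic Orthogonal Vectors Hypotheses

**Definition 4.1 (Worst-case problems).** Let $a\ge1$ be a constant.

- $\#\mathsf{OV}_a$: given two lists of $M$ Boolean vectors of dimension $\log^aM$, count the pairs, one vector from each list, with disjoint supports.
- $\oplus\mathsf{OV}_a$: compute the parity of this count in dimension $a\log M$.
- $\mathsf{Att}_a$: compute one attention head on $M$ tokens to entrywise error $2^{-\log^aM}$. The entries are fixed-point numbers. The dimension, and the magnitude and bit length of the entries, are at most $\log^aM$.

**Hypothesis 4.2.**

(a) For every $\delta>0$ there is an $a$ such that $\#\mathsf{OV}_a$ has no certifiers of size $O(M^{2-\delta})$.

(b) The same statement holds for $\oplus\mathsf{OV}_a$.

These are analogues for Orthogonal Vectors of the non-uniform nondeterministic hypothesis of [CGI+16]. Part (b) implies part (a). Part (a) holds unless the absence of an orthogonal pair has proofs that subquadratic circuits can check. The Merlin–Arthur protocol of [Wil16] does not refute either part, because its verifier needs fresh randomness after the proof is fixed.

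### 4.2 Hardness of Sampling Product Sums

**Definition 4.3 (Product sums).** Let $p$ be prime and let $m,B\ge1$. For $x,y\in(\mathbb F_p^B)^m$, put
$$P(x,y):=\prod_{\ell=1}^m\langle x_\ell,y_\ell\rangle .$$
Let $\Sigma$ be the set of pairs $(x,y)$. For $w=((x_i,y_i))_{i\in[N]}\in\Sigma^N$, define $F_N(w)\in\mathbb F_p^N$ by
$$F_N(w)_i:=\sum_{j=1}^NP(x_i,y_j).$$
Let $\pi_N^{p,m,B}$ be the law of $(w,F_N(w))$ for uniform $w$. The same formulas define $P$ and $F_N$ over any commutative ring.

**Theorem 4.4 (From generators to certifiers).** *Fix $\delta\in(0,1)$ and let $N$ be large. Suppose that:*

- *$p,m,B\le2^{O(\sqrt{\log N})}$;*
- *either $p>2m$, or $p=2$ and $m\le(\delta/32)\log N$;*
- *a generator of size $N^{2-\delta}$ has overlap at least $2\exp(-N^{1-\delta})$ with $\pi_N^{p,m,B}$.*

*Then, for $M=N^3$, the function $F_M$ has a certifier of size $M^{2-\delta/12+o(1)}$.*

The proof is in Appendix A. It has three steps.

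1. The generator may miss almost every instance. By concentration of measure, however, a typical instance differs in only $O(N^{1-\delta/2})$ tokens from one that it covers. The effect of those tokens can be corrected directly.
2. Almost every seed may give a wrong answer, and a prover who chooses the spot checks can avoid the errors. So we count pairs consisting of a seed and a list of checks. A very wrong seed passes so few lists that one hash constraint removes all such pairs and keeps a correct one.
3. The resulting circuit still fails on some instances and errs in some coordinates. A bivariate polynomial code spreads one large instance over many small ones and removes both kinds of error.

Product sums in turn express the worst-case problems. The next lemma is proved in Appendix B.

**Lemma 4.5 (Worst-case problems as product sums).** *Let $m\le M^{o(1)}$ grow faster than every power of $\log M$. Let $\mathcal P$ be a set of $m$ primes, each at most $M^{o(1)}$. Suppose that for each $p\in\mathcal P$, the function $F_M$ with parameters $(p,m,2)$ has a certifier of size $S$. Then, for every fixed $a$, the problems $\mathsf{Att}_a$ and $\#\mathsf{OV}_a$ on at most $M$ vectors have certifiers of size $(S+M)M^{o(1)}$.*

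### 4.3 Computational Limits of Fast Generators

Appendix C constructs the following two models.

**Lemma 4.6 (The coded model).** *Let $m=2^{\lceil\sqrt{\log n}\rceil}$, and let $\mathcal P$ consist of the $m$ smallest primes above $2m$. There are $N=n^{2-o(1)}$, a map $\mathrm{Enc}$ on bit strings of a fixed length, and an explicit regular VAR model with $2^{O(\sqrt{\log n})}$ parameters, such that:*

- *the image is $\mathrm{Enc}(Z)$, where $Z$ lists independent samples of $\pi_N^{p,m,2}$ for $p\in\mathcal P$;*
- *$\mathrm{Enc}$ has a circuit of size $n^{2+o(1)}$;*
- *$\mathrm{dist}(\mathrm{Enc}(Z),\mathrm{Enc}(Z'))\ge1/2-1/\log n$ whenever $Z\ne Z'$.*

**Lemma 4.7 (The single-head model).** *Fix $B\ge1$ and $\rho>0$, and let $m=O(\log n)$ and $N=(n/8)^2$. There is an explicit regular single-head VAR model with $\mathrm{polylog}(n)$ parameters, $c,d=O(\log n)$ and $R\le\rho\sqrt{\log n}$ for large $n$. Its image holds a sample of $\pi_N^{2,m,B}$ in fixed positions and is zero elsewhere.*

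**Theorem 4.8 (Limits of distillation, formal version of Theorem 1.1).** *Let $\mu_n$ be the image law of the model in Lemma 4.6, and fix $\varepsilon,\gamma\in(0,1/2)$. Suppose that for all large $n$ there are a generator of size $n^{4-\varepsilon}$, with law $\nu$, and a coupling $(X,X')$ of $\mu_n$ and $\nu$ such that*
$$\Pr[\mathrm{dist}(X,X')\le1/2-\gamma]\ge\exp(-n^{2-\varepsilon}).$$
*Then, for every $a$, both $\mathsf{Att}_a$ and $\#\mathsf{OV}_a$ have certifiers of size $O(M^{2-\varepsilon/37})$.*

*In particular, under Hypothesis 4.2(a), there are infinitely many $n$ for which every generator of size $n^{4-\varepsilon}$ has $\mathsf W(\mu_n,\nu)\ge1/2-\gamma-o(1)$.*

*Proof.* Let $\mathcal B(Z)$ be the ball of radius $1/2-\gamma$ around $\mathrm{Enc}(Z)$. Suppose a string lies in $L$ of these balls. View all strings as $\pm1$ vectors scaled to unit length. The Cauchy–Schwarz inequality, applied to this string and the sum of the $L$ centers, gives the Johnson bound
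$$(2\gamma L)^2\le L+2L^2/\log n .$$
Hence $L\le\gamma^{-2}$ for large $n$.

Define a new generator. It runs the given one to obtain $X'$, draws a uniform string $Z$, and outputs $Z$ if $X'\in\mathcal B(Z)$. In every other case it outputs $\bot$. Its size is $n^{4-\varepsilon}+n^{2+o(1)}$, and its law satisfies
$$\nu'(Z)=\frac{\nu(\mathcal B(Z))}{\sum_{Z'}\nu(\mathcal B(Z'))}\ge\gamma^2\,\nu(\mathcal B(Z)).$$
Let $\mu'$ be the law of $Z$ in Lemma 4.6. Then
$$\exp(-n^{2-\varepsilon})\le\sum_Z\min\{\mu'(Z),\nu(\mathcal B(Z))\}\le\gamma^{-2}\,\mathrm{ov}(\mu',\nu').$$
The first inequality splits the assumed event according to the value of $X$. The second uses the bound on $\nu'$.

Put $\delta=\varepsilon/3$ and project onto the sample that belongs to a prime $p\in\mathcal P$. Since $N=n^{2-o(1)}$, we obtain a generator of size at most $N^{2-\delta}$ whose overlap with $\pi_N^{p,m,2}$ is at least $2\exp(-N^{1-\delta})$. Also $2m<p=O(m\log m)$. Theorem 4.4 gives certifiers for $F_{N^3}$ for all $p\in\mathcal P$, with a uniform size bound.

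Given $M$, take the least $n$ with $N^3\ge M$. Then $N^3=M^{1+o(1)}$, and Lemma 4.5 gives certifiers of size $M^{2-\varepsilon/36+o(1)}$. The last claim is the contrapositive. ∎

**Theorem 4.9 (Hardness at the threshold, formal version of the lower bound in Theorem 1.2).** *Assume Hypothesis 4.2(b), and fix $\varepsilon\in(0,1/2)$ and $\rho>0$. There is an explicit regular single-head VAR model with $\mathrm{polylog}(n)$ parameters, $c,d=O(\log n)$ and $R\le\rho\sqrt{\log n}$ that has the following property. For infinitely many $n$, the law $\nu$ of every generator of size $n^{4-\varepsilon}$ satisfies*
$$\mathrm{TV}(\mu_n,\nu)\ge1-\exp(-n^{2-\varepsilon})\quad\text{and}\quad\min\{\mathrm{KL}(\mu_n\|\nu),\mathrm{KL}(\nu\|\mu_n)\}\ge n^{2-\varepsilon}-1.$$

*Proof.* Put $\delta=\varepsilon/3$. Choose $a$ such that $\oplus\mathsf{OV}_a$ has no certifiers of size $O(M^{2-\delta/13})$. Apply Lemma 4.7 with
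$$m=\lfloor(\delta/32)\log N\rfloor,\qquad b=\lceil200a/\delta\rceil,\qquad B=2^b.$$
Suppose the total variation bound fails for all large $n$. Then Theorem 4.4 gives certifiers of size $M^{2-\delta/12+o(1)}$ for $F_M$, where $M=N^3$.

Since $mb\ge a\log M$, each Boolean vector of an $\oplus\mathsf{OV}_a$ instance can be padded and cut into $m$ blocks of $b$ bits. For a vector in the first list, let $x_\ell\in\mathbb F_2^B$ be the one-hot encoding of its $\ell$-th block. For a vector in the second list, let $y_\ell$ indicate all patterns disjoint from its $\ell$-th block. Then $P(x,y)=1$ exactly when the two vectors are orthogonal, so $\sum_iF_M(w)_i$ is the required parity.

Other list lengths are handled by appending pairs $(0,0)\in\Sigma$, at a constant-factor cost. This contradicts the choice of $a$. The divergence bounds follow from the Bretagnolle–Huber inequality $\mathrm{ov}(\mu,\nu)\ge\frac12\exp(-\mathrm{KL}(\mu\|\nu))$. ∎

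## 5 Provably Efficient Criteria

The matching algorithm is a direct consequence of the following result.

**Lemma 5.1 (Theorem 1.4 of [AS23]).** *One attention head on $L$ tokens, with $d=O(\log L)$ and entries bounded by $o(\sqrt{\log L})$, can be computed to entrywise error $1/\mathrm{poly}(L)$ in time $L^{1+o(1)}$.*

**Theorem 5.2 (Almost quadratic sampling, formal version of the upper bound in Theorem 1.2).** *Let a regular VAR model have $d=O(\log n)$ and $R=o(\sqrt{\log n})$. For every constant $a$, its image can be sampled within total variation distance $n^{-a}$ in time $n^{2+o(1)}$.*

*Proof.* Run the model step by step. The ReLU networks can be evaluated in exact rational arithmetic, in time $n^{o(1)}$ per position. Compute each head to error $n^{-C}$. If the step has at most $n$ positions, do this directly. Otherwise it has at most $2n^2$ positions, and Lemma 5.1 applies. Draw each bit using $\lceil C\log n\rceil$ fair coins. The total time is $n^{2+o(1)}$.

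Couple the algorithm with the model. While all earlier token maps agree, the probabilities of each new bit differ by at most $n^{-C}\mathrm{poly}(n)$, where the polynomial does not depend on $C$. There are $n^{2+o(1)}$ bits, so a union bound proves the claim for large $C$. ∎

## 6 Discussion

The reductions are unconditional, but the lower bounds are not. Hypothesis 4.2 concerns nondeterministic circuits, and we do not know whether the ordinary Orthogonal Vectors hypothesis suffices. Nondeterminism enters because a generator takes no input, so the reduction has to guess a seed that produces a useful instance.

The hard models are engineered. They read $O(\log n)$ digits of their attention outputs, which matches the inverse-polynomial accuracy studied in [KLL+25]. The results therefore rule out a distillation method that works for all VAR models. They do not show that a particular trained model is hard. They also measure statistical distance, which requires a generator to be both accurate and diverse. Whether a subquartic generator can fool every efficient observer remains open.

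## 7 Conclusion

Approximately sampling one fixed VAR model is, up to subquadratic reductions, at least as hard as certifying worst-case attention. Under Hypothesis 4.2(a), no truly subquartic generator comes appreciably closer to this model than white noise does. Under Hypothesis 4.2(b), the entry bound $\sqrt{\log n}$ is the threshold for sampling in logarithmic dimension.

# Appendix

**Roadmap.** Appendix A proves Theorem 4.4. Appendix B proves Lemma 4.5. Appendix C builds the models of Lemmas 4.6 and 4.7.

## A From Generators to Certifiers

Throughout this section we assume the conditions of Theorem 4.4. We write $G$ for the generator and $\nu$ for its law, and we put $\beta=N^{1-\delta}$. Note that $\log|\Sigma|=N^{o(1)}$ and that $P$ has a circuit of size $N^{o(1)}$.

### A.1 A Weak Certifier for Random Instances

A nondeterministic circuit *$\eta$-succeeds* on $w$ if it accepts some witness, and every accepted witness gives an output that differs from $F_N(w)$ in at most $\eta N$ coordinates.

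**Lemma A.1 (Weak certifier).** *Let $1/N\le\eta<1$. There is a distribution over nondeterministic circuits $V$ of size $\eta^{-1}N^{2-\delta/2+o(1)}$ such that, for an independent uniform $w\in\Sigma^N$,*
$$\Pr_{V,w}[V\text{ $\eta$-succeeds on }w]\ge1-3e^{-\beta}.$$

*Proof.* **Part 1. Most instances are close to a covered one.** Let
$$\mathcal G:=\{w:\nu(w,F_N(w))\ge e^{-\beta}|\Sigma|^{-N}\}.$$
The overlap is at most $\Pr[w\in\mathcal G]+e^{-\beta}$, so $\Pr[w\in\mathcal G]\ge e^{-\beta}$.

Let $f(w)$ be the least number of the $N$ tokens that must be changed to move $w$ into $\mathcal G$. Changing one token changes $f$ by at most one. McDiarmid's inequality [McD89] therefore bounds each of $\Pr[f\le\mathbb Ef-s]$ and $\Pr[f\ge\mathbb Ef+s]$ by $\exp(-2s^2/N)$. The first bound, with $s=\mathbb Ef$, gives $\mathbb Ef\le\sqrt{\beta N/2}$. The second then gives
$$\Pr[f(w)>\Delta]\le e^{-\beta},\qquad\Delta:=\lceil\sqrt{2\beta N}\rceil. \tag{1}$$

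**Part 2. Counting candidates.** Let $A$ be the number of seeds on which $G$ does not output $\bot$. Put
$$t:=\lceil(3\beta+1+\Delta\ln(N|\Sigma|))/\eta\rceil,\qquad T:=A\,N^t\,|\Sigma|^{-N}.$$
A *candidate* for $w$ is a pair $(\omega,I)$ of a seed and a list $I\in[N]^t$ such that:

- $G(\omega)$ is a well-formed pair $(w',z')\in\Sigma^N\times\mathbb F_p^N$;
- $w'$ differs from $w$ in at most $\Delta$ tokens;
- $z'_i=F_N(w')_i$ for every $i$ in $I$.

A candidate is *misleading* if $z'$ differs from $F_N(w')$ in more than $\eta N$ coordinates.

Suppose $f(w)\le\Delta$, and pick $w'\in\mathcal G$ within $\Delta$ tokens of $w$. Every seed with output $(w',F_N(w'))$ forms a candidate with every list. So $w$ has at least $e^{-\beta}T$ candidates, and in particular at least one.

A seed whose output has more than $\eta N$ wrong coordinates passes at most $e^{-\eta t}N^t$ lists. It can serve at most $(N|\Sigma|)^\Delta$ instances $w$. Hence
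$$\mathbb E_w[\#\text{misleading candidates}]\le T\,e^{-\eta t}(N|\Sigma|)^\Delta\le\tfrac12e^{-3\beta}T, \tag{2}$$
where the second inequality is the choice of $t$.

**Part 3. Hashing.** Let $v:=\max\{0,\lfloor\log(e^{-2\beta}T)\rfloor\}$, so that $2^{-v}T\le2e^{2\beta}$. Let $h$ be a random affine Toeplitz map over $\mathbb F_2$ from the bits of $(\omega,I)$ to $v$ bits. Its values are uniform and pairwise independent. The circuit $V$ has $h$ hardwired. It accepts the witness $(\omega,I)$ exactly when this pair is a candidate for $w$ and $h(\omega,I)=0$.

By (2), the probability that some misleading candidate is accepted is at most $2^{-v}\cdot\frac12e^{-3\beta}T\le e^{-\beta}$.

Now fix $w$ with $f(w)\le\Delta$. If $v=0$, every candidate is accepted. If $v\ge1$, the expected number of accepted candidates is at least $2^{-v}e^{-\beta}T\ge e^\beta$. By Chebyshev's inequality, this number is zero with probability at most $e^{-\beta}$.

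Combining these bounds with (1), with probability at least $1-3e^{-\beta}$ some candidate is accepted and no accepted candidate is misleading.

**Part 4. Correcting the changed tokens.** Given an accepted candidate, let $J=\{j:w_j\ne w'_j\}$. For $i\in J$, the circuit computes $z_i:=F_N(w)_i$ directly. For $i\notin J$, it outputs
$$z_i:=z'_i+\sum_{j\in J}\big(P(x_i,y_j)-P(x_i,y'_j)\big).$$
In the second case $x_i=x'_i$, so $z_i-F_N(w)_i=z'_i-F_N(w')_i$. A candidate that is not misleading therefore gives at most $\eta N$ errors.

**Part 5. Size.** The number $v$ is at most the bit length of $(\omega,I)$. Evaluating $h$ is one polynomial multiplication, of size $(N^{2-\delta}+t)N^{o(1)}$. Each of the $t$ checks costs $N^{1+o(1)}$, including the selection of the indexed token. Listing $J$ by sorting and making the corrections costs $\Delta N^{1+o(1)}$. Finally, $t+\Delta\le\eta^{-1}N^{1-\delta/2+o(1)}$. ∎

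### A.2 Random Self-Reduction from an Extension Field

Let $E$ be the smallest field in the tower $\mathbb F_p\subset\mathbb F_{p^2}\subset\mathbb F_{p^4}\subset\cdots$ with $|E|\ge8mN^3$. It is reached after $O(\log\log N)$ steps.

**Lemma A.2 (Self-reduction).** *There are $\Lambda\le N^{\delta/8+o(1)}$ and constants $c_1,\dots,c_\Lambda\in E$ with the following property. Given an instance $w$ of $F_N$ over $E$ and a uniformly random instance $U$ over $E$, a circuit of size $\Lambda N^{1+o(1)}$ computes instances $w^{(1)},\dots,w^{(\Lambda)}$ over $\mathbb F_p$ such that:*

- *for fixed $w$, each $w^{(s)}$ is uniform in $\Sigma^N$;*
- *$F_N(w)=\sum_sc_sF_N(w^{(s)})$ for every $U$.*

*Proof.* Put $g=2m$. We first construct an identity
$$a_1\cdots a_g=\sum_{s=1}^{\Lambda_0}c'_s\prod_{\ell=1}^g\lambda_{s,\ell}(a_\ell)\qquad(a_1,\dots,a_g\in E), \tag{3}$$
with $c'_s\in E$ and surjective $\mathbb F_p$-linear maps $\lambda_{s,\ell}:E\to\mathbb F_p$.

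Consider one step $\mathbb F_q\subset\mathbb F_{q^2}$ with basis $1,\theta$, and write $a_\ell=a_\ell'+a_\ell''\theta$. Split the factors into $\lceil g/u\rceil$ groups of size at most $u:=\min\{g,q-1\}$. For one group, the polynomial $\prod_\ell(a'_\ell+a''_\ell z)$ has degree at most $u$. Its value at $\theta$ is thus a fixed linear combination of its values at $u+1$ points of $\mathbb F_q$. At each such point, every factor is a surjective $\mathbb F_q$-linear function of $a_\ell$.

Multiplying out the groups gives $(u+1)^{\lceil g/u\rceil}$ products of $g$ elements of $\mathbb F_q$. This number is $g+1$ if $q>g$, and at most $(g+1)\,q^{g/(q-1)}$ otherwise.

Repeating this down the tower proves (3). The factors $g+1$ contribute $(g+1)^{O(\log\log N)}=N^{o(1)}$. If $p>2m$, there are no other factors. If $p=2$, the other factors multiply to at most $4^g\le N^{\delta/8}$, because
$$\sum_{q=2,4,16,\dots}\frac{\log q}{q-1}=1+\frac23+\frac4{15}+\frac8{255}+\cdots<2 .$$

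The variables of $F_N$ fall into $g$ classes: for each $\ell\in[m]$, the $\ell$-th blocks of all $x_i$, and the $\ell$-th blocks of all $y_j$. Every monomial of $F_N$ has exactly one variable from each class. Let $\lambda_s(w)$ apply the $g$ maps $\lambda_{s,\cdot}$ to the respective classes. Then (3) gives $F_N(w)=\sum_sc'_sF_N(\lambda_s(w))$.

Finally, $F_N(w+zU)$ has degree at most $g$ in $z$. So $F_N(w)$ is a fixed linear combination of the values $F_N(w+z_bU)$ at $g+1$ distinct nonzero points $z_b\in E$. Each $w+z_bU$ is uniform, and by surjectivity so is each $\lambda_s(w+z_bU)$. These are the $\Lambda=(g+1)\Lambda_0$ instances. ∎

### A.3 Error Correction

*Proof of Theorem 4.4.* **Part 1. Encoding.** Let $w$ be an instance of $F_M$ with $M=N^3$. Relabel its second components as $y_{b,j}$, with $b\in[N^2]$ and $j\in[N]$. Fix sets $S_1,S_2\subseteq E$ of sizes $8mN^3$ and $8mN^2$. Fix distinct points $\sigma_1,\dots,\sigma_M\in S_1$ and distinct points $\tau_1,\dots,\tau_{N^2}\in S_2$.

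Interpolate coordinatewise to obtain $\hat x(\sigma)$ of degree less than $N^3$ and $\hat y_j(\tau)$ of degree less than $N^2$, with $\hat x(\sigma_i)=x_i$ and $\hat y_j(\tau_b)=y_{b,j}$. Define
$$\Psi(\sigma,\tau):=\sum_{j=1}^NP(\hat x(\sigma),\hat y_j(\tau)).$$
Then $F_M(w)_i=\sum_b\Psi(\sigma_i,\tau_b)$. Also $\deg_\sigma\Psi<|S_1|/8$ and $\deg_\tau\Psi<|S_2|/8$. Two distinct polynomials with these degree bounds agree on at most a quarter of the grid $S_1\times S_2$.

Partition $S_1$ into groups of $N$ points. A *cell* is a set $\Gamma\times\{\tau\}$, where $\Gamma$ is a group and $\tau\in S_2$. There are $C=64m^2N^4$ cells. The values of $\Psi$ on a cell are the output of one instance of $F_N$ over $E$, with first components $\hat x(\sigma)$ for $\sigma\in\Gamma$ and second components $\hat y_j(\tau)$.

Apply Lemma A.2 to this instance. Pass each of the $\Lambda$ resulting instances to a circuit from Lemma A.1 with $\eta=1/(8\Lambda)$. The masks $U$ and the circuits $V$ are all chosen independently.

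**Part 2. Fixing the randomness.** Call a cell *faulty* for $w$ if one of its $\Lambda$ circuits does not $\eta$-succeed on its instance. For fixed $w$, the cells are faulty independently, each with probability at most $3\Lambda e^{-\beta}\le1/16$. By Hoeffding's inequality,
$$\Pr[\text{more than }C/8\text{ cells are faulty}]\le\exp(-C/128)\le\exp(-N^4/2).$$
There are only $|\Sigma|^M=\exp(N^{3+o(1)})$ inputs. Hence some choice of the randomness leaves at most $C/8$ faulty cells for every input. We hardwire this choice.

**Part 3. The certifier.** A witness consists of a polynomial $\Psi'$ that obeys the degree bounds, and a witness for every circuit $V$. If all $\Lambda$ circuits of a cell accept, the linear combination in Lemma A.2 assigns a value to each point of the cell. A point is *confirmed* if it is assigned a value and this value equals that of $\Psi'$. The certifier accepts if at least three quarters of the grid is confirmed. It then outputs $\sum_b\Psi'(\sigma_i,\tau_b)$ for each $i$.

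Consider a cell that is not faulty and whose circuits all accept. Whatever the witnesses are, at most $\Lambda\eta N=N/8$ of its assigned values differ from $\Psi$.

For completeness, take $\Psi'=\Psi$ and supply accepted witnesses in all cells that are not faulty. At least a fraction $(7/8)^2>3/4$ of the grid is confirmed.

For soundness, note that at most a fraction $1/8+1/8$ of the grid is assigned a value different from $\Psi$. An accepted $\Psi'$ therefore agrees with $\Psi$ on at least half of the grid, so $\Psi'=\Psi$.

**Part 4. Size.** Interpolating $\hat x$ and all $\hat y_j$, evaluating them, and evaluating $\Psi'$ on the grid one variable at a time cost $N^{5+o(1)}$ in total. The cells cost
$$C\cdot\Lambda\cdot8\Lambda\,N^{2-\delta/2+o(1)}\le N^{6-\delta/4+o(1)}=M^{2-\delta/12+o(1)},$$
where the inequality uses $C=N^{4+o(1)}$ and $\Lambda\le N^{\delta/8+o(1)}$. ∎

## B Attention as a Product Sum

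*Proof of Lemma 4.5.* We first express both problems through $F_M$ over $\mathbb Z$ with $B=2$. Unused factors are set to $\langle(1,0),(1,0)\rangle=1$, and unused tokens are set to zero.

For Boolean vectors $u,u'$, the product $\prod_\ell\langle(1,u_\ell),(1,-u'_\ell)\rangle$ equals one if they are orthogonal and zero otherwise. This handles $\#\mathsf{OV}_a$.

For $\mathsf{Att}_a$, expand the entries in two's complement. This gives
$$\langle q_i,k_j\rangle/d=\sum_{\ell=1}^{m_0}c_\ell\,u_{i\ell}\,u'_{j\ell},$$
where $u_{i\ell}$ is a bit of $q_i$, $u'_{j\ell}$ is a bit of $k_j$, and the $c_\ell$ are fixed reals. Both $m_0$ and $|c_\ell|$ are at most $\mathrm{polylog}(M)$.

For $\zeta=2^{-\mathrm{polylog}(M)}$, fix positive integers $D,D_\ell$ with polylogarithmically many bits such that $|\ln(D_\ell/D)-c_\ell|\le\zeta$. Then
$$\prod_{\ell=1}^{m_0}\big\langle(1,u_{i\ell}),\,(D,(D_\ell-D)u'_{j\ell})\big\rangle$$
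is within a factor $e^{\pm m_0\zeta}$ of $D^{m_0}\exp(\langle q_i,k_j\rangle/d)$. Using these products as attention weights changes each output by at most $(e^{2m_0\zeta}-1)\log^aM$. For a suitable $\zeta$, this is less than half the allowed error. One further factor $\langle(1,0),(v,0)\rangle$ inserts a coordinate $v$ of $v_j$, scaled to an integer. So $d+1$ instances of $F_M$ over $\mathbb Z$ give all numerators and denominators.

All these integers have $\mathrm{polylog}(M)$ bits, while $\prod_{p\in\mathcal P}p\ge2^m$. We run the given certifiers modulo every $p\in\mathcal P$, and reject if any of them rejects. Otherwise we recover the integers by Chinese remaindering and divide to the required precision. This uses $M^{o(1)}$ certifiers and $M^{1+o(1)}$ further gates. ∎

## C Construction of the VAR Models

### C.1 Token-Wise Computation

ReLU networks simulate Boolean circuits using $\min$, $\max$ and $1-x$. These maps are $1$-Lipschitz in $\ell_\infty$, and so is the whole simulation.

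**Passing records between scales.** Suppose $X_r$ vanishes outside $(4\mathbb Z)^2$. For $(i,j)\in(4\mathbb Z)^2$, Definition 3.1 gives
$$Y_{r+1}[2i,2j]=W_0(0)^2\,X_r[i,j].$$
We store *records* at $N$ such sites $(i,j)$, and call the positions $(2i,2j)$ of scale $r+1$ *marked*. A small circuit computes a marker bit from the digits of a position. The network divides the token by $W_0(0)^2$, clips it to $[0,1]$, and takes the minimum with the marker bit. This yields the record at every marked position and zero elsewhere. Outputs can be masked in the same way.

**Lemma C.1 (Reading a fraction).** *For $D\ge2$ there is a $\mathrm{poly}(D)$-Lipschitz ReLU network of size $\mathrm{polylog}(D)$, with $O(\log D)$-bit weights, that has the following property. On any input within $(4D)^{-3}$ of a fraction $x_0\in[0,1]$ with denominator at most $D$, it returns the binary digits of the numerator and denominator of $x_0$ in lowest terms.*

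*Proof.* Let $J=\lceil2\log D\rceil+1$ and $x_{t+1}=\min\{2x_t,2-2x_t\}$. Each $x_t$ lies in $[0,1]$ and has denominator at most $D$. So either $x_t\le1/2$ or $x_t\ge1/2+1/(2D)$.

Apply the same iteration to the input. For $t<J$, the error is at most $2^J(4D)^{-3}\le1/(8D)$. A ramp that rises from $0$ at $1/2+1/(8D)$ to $1$ at $1/2+3/(8D)$ therefore returns the bit $\mathbf 1[x_t>1/2]$ exactly.

These $J$ bits confine $x_0$ to an interval of length $2^{-J}\le1/(2D^2)$. The interval contains only one fraction with denominator at most $D$. A Boolean circuit of size $\mathrm{polylog}(D)$ finds it by continued fractions. The Lipschitz constant is at most $4D\cdot2^J$. ∎

### C.2 The Single-Head Model

*Proof of Lemma 4.7.* All token maps before $X_{K-1}$ are zero. At each of the $N=(n/8)^2$ sites of $(4\mathbb Z)^2$ in $X_{K-1}$, the model draws a uniform record $(x_j,y_j)\in\Sigma$ from $2mB$ fair bits.

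At step $K$, let $t_{ij}$ be the number of $\ell\in[m]$ with $\langle x_{i,\ell},y_{j,\ell}\rangle=0$ in $\mathbb F_2$. Thus $P(x_i,y_j)=1$ exactly when $t_{ij}=0$. Let $u$ be a large even constant, and put
$$d:=m2^B,\qquad R_0:=\sqrt{d\,\ln\frac{u}{u-1}} .$$
Choose $u$ so that $R_0\le\frac\rho2\sqrt{\log n}$.

Index the head coordinates by pairs $(\ell,\xi)\in[m]\times\mathbb F_2^B$. At marked positions, set
$$q_i[\ell,\xi]=R_0\cdot\mathbf 1[\xi=x_{i,\ell}],\qquad k_j[\ell,\xi]=R_0\cdot\mathbf 1[\langle\xi,y_{j,\ell}\rangle=0].$$
All other queries and keys are zero. We use one value coordinate, equal to one at the start token and zero elsewhere.

Let $L\le2n^2$ be the number of positions. Since $\exp(\langle q_i,k_j\rangle/d)=(u/(u-1))^{t_{ij}}$, the output at marked position $i$ is
$$\frac{1}{L-N+Z_i/(u-1)^m},\qquad Z_i:=\sum_{j=1}^Nu^{t_{ij}}(u-1)^{m-t_{ij}} .$$
Because $u$ is even, a term of $Z_i$ is odd exactly when $t_{ij}=0$. Hence $Z_i\equiv F_N(w)_i\pmod2$.

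The output is a fraction with denominator at most $D=Lu^m=\mathrm{poly}(n)$. Rounding $R_0$ to $O(\log n)$ bits changes it by less than $(4D)^{-3}$. By Lemma C.1, the second network recovers $Z_i$ exactly. It outputs the bits of $(x_i,y_i,F_N(w)_i)$ as probabilities in $\{0,1\}$ at marked positions, and zero elsewhere. ∎

### C.3 The Coded Model

**Lemma C.2 (Product sums in one step).** *Suppose that:*

- *$T_1,\dots,T_m:[A]\times[A]\to\mathbb F_p$ are fixed tables, with $m,A,p\le n$;*
- *the first network has computed a string $a(i)\in[A]^m$ at every position $i$, and a string $b(j)\in[A]^m$ at every marked position $j$.*

*Then, with $\mathrm{poly}(m,A,p,\log n)$ further parameters, the second network can obtain at every position $i$ the binary digits of*
$$\sum_{j\text{ marked}}\ \prod_{\ell=1}^mT_\ell(a_\ell(i),b_\ell(j)).$$
*The added weights have $O(\log n)$ bits, and the added networks are $\mathrm{poly}(n)$-Lipschitz.*

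*Proof.* Fix a primitive root $\chi$ modulo $p$. Let $e_\ell(a,b)\in\{0,\dots,p-2\}$ be the discrete logarithm of $T_\ell(a,b)$, and set $e_\ell(a,b)=mp$ if that entry is zero. Put $e_{ij}=\sum_\ell e_\ell(a_\ell(i),b_\ell(j))$. The product for $(i,j)$ equals $\chi^{e_{ij}}$ if $e_{ij}<mp$, and zero otherwise. It therefore suffices to find, for each $0\le\tau<mp$, the number $N_\tau(i)$ of marked $j$ with $e_{ij}=\tau$.

We use one head for each $\tau$. Let $\alpha_i\in\{0,1\}^{mA+1}$ list the one-hot encodings of $a_1(i),\dots,a_m(i)$, followed by $1$. Define $\psi_j$ as follows.

- At a marked position, $\psi_j$ lists the columns $e_\ell(\cdot,b_\ell(j))$, followed by $-\tau$. Then $\langle\alpha_i,\psi_j\rangle=e_{ij}-\tau$.
- At the start token, $\psi_j=0$.
- At every other position, $\psi_j=(0,\dots,0,1)$.

Set $q_i=-\lambda d\,\alpha_i\otimes\alpha_i$ and $k_j=\psi_j\otimes\psi_j$, so that the logit is $-\lambda\langle\alpha_i,\psi_j\rangle^2$. The value is one at the start token and zero elsewhere. The head returns $1/(1+N_\tau(i)+\xi)$ with $0\le\xi\le2n^2e^{-\lambda}$. For $\lambda$ a large multiple of $\log n$, Lemma C.1 recovers $N_\tau(i)$. ∎

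*Proof of Lemma 4.6.* **Part 1. The code.** Put $e=\lceil\sqrt{\log n}\rceil$ and $f=\lceil\log(e\log n)\rceil$. Split the $2\log n$ address bits of a position of scale $K$ into $e$ chunks of nearly equal lengths $b_1,\dots,b_e$. This identifies the positions with tuples $u$ satisfying $0\le u_\ell<2^{b_\ell}$.

Records are indexed by the tuples $j$ with $0\le j_\ell<2^{b_\ell-f}$. Their number is $N=n^22^{-ef}=n^{2-o(1)}$, which is at most $(n/16)^2$ for large $n$. Record $j$ of $Z$ holds the binary digits of the $j$-th triple $(x_j,y_j,F_N(w)_j)$ of the sample for each $p\in\mathcal P$. It has $2^{O(\sqrt{\log n})}$ bits, denoted $Z_{j,t}$.

Let $p'$ be the least prime above all $2^{b_\ell}$. For any bit string $Z$ of this shape and each $t$, define over $\mathbb F_{p'}$
$$g_t(u):=\sum_jZ_{j,t}\prod_{\ell=1}^eL_{\ell,j_\ell}(u_\ell), \tag{4}$$
where the $L_{\ell,\cdot}$ are the Lagrange basis polynomials on $\{0,\dots,2^{b_\ell-f}-1\}$. If $Z\ne Z'$, the polynomials differ for some $t$. By the degree bounds, they agree on at most a fraction $e2^{-f}\le1/\log n$ of the positions.

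Let $c_1$ be the bit length of $(g_t(u))_t$. View these bits as the coefficients of a polynomial over $\mathbb F_{2^s}$, where $s=\lceil\log(c_1\log n)\rceil$. Evaluate it at all points of the field, and replace each value by its Hadamard encoding. The result is the token of $\mathrm{Enc}(Z)$ at $u$, of length $c=4^s=2^{O(\sqrt{\log n})}$.

This inner code has relative distance at least $\frac12(1-1/\log n)$. So $\mathrm{Enc}$ has relative distance at least $\frac12(1-1/\log n)^2\ge1/2-1/\log n$. Evaluating (4) one axis at a time gives a circuit of size $n^22^{O(\sqrt{\log n})}$.

**Part 2. The model.** All token maps before $X_{K-2}$ are zero. The last three steps work as follows.

- *Step $K-2$.* At the first $N$ sites of $(4\mathbb Z)^2$, the model draws the field elements of a uniform instance $w$ for every $p\in\mathcal P$. A uniform element of $\mathbb F_p$ is represented by the index of the first $1$ among independent bits with probabilities $\frac1p,\frac1{p-1},\dots,1$.
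- *Step $K-1$.* For each $p\in\mathcal P$, apply Lemma C.2 with $A=p^2$ and $T_\ell(a,b)=\langle a,b\rangle$ on $\mathbb F_p^2$. This gives $F_N(w)$. The model writes the records of $Z$ at the marked positions, which lie in $(8\mathbb Z)^2$, and zero elsewhere.
- *Step $K$.* For each $t$, apply Lemma C.2 to the sum (4), which has $e+1$ factors. The second network then applies the inner code, so that $X_K=\mathrm{Enc}(Z)$.

Tokens of earlier scales are padded to length $c$. If they need more room, we increase $s$ by $O(\sqrt{\log n})$, which preserves all the bounds above. Every table and circuit has size $2^{O(\sqrt{\log n})}$ and can be constructed in that time. The model is therefore explicit and regular. ∎
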